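# K-user Gaussian Interference Channels: Outer Bounds and a Logarithmic Gain under Sign Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the capacity region of the single-antenna Gaussian interference channel with $K$ users depends on the signs of the gains. For every channel matrix and at every SNR, reversing the sign of all cross gains changes the region by at most a factor $(1+\lceil\log_2K\rceil)^2$.

A factor of order $\log K$ does occur. Degraded channels with nonzero gains, and their upper triangular versions, have one degree of freedom. After the reversal they have between $\Omega(\log K)$ and $O(\log^2K)$, whereas Tuninetti's outer bound allows $K/2$ on the reversed all-ones channels. If signs are changed link by link, these channels have $O(\sqrt K\log K)$ degrees of freedom; this covers every matrix with entries $\pm1$. The exact orders of growth are not determined.

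## I. Introduction

The capacity region of the Gaussian $K$-user interference channel ($K$-IFC) is known only for special channel matrices, and little is known about how the regions of two different matrices compare. We consider $K\ge2$ users and outputs
$$Y_k=\sum_{j=1}^K h_{k,j}X_j+Z_k,\qquad Z_k\sim\mathcal{CN}(0,1),\qquad k\in[1:K].$$
The complex matrix $\mathbf H=[h_{k,j}]$ is constant and known everywhere. Each input has power at most one, averaged over the block and the message. Receiver $k$ must decode the independent message of transmitter $k$ with vanishing average error probability.

We write $\mathcal C(\mathbf H)$ for the capacity region and $C_\Sigma(\mathbf H)$ for the sum-capacity. The Degrees of Freedom (DoF) are
$$d(\mathbf H)=\limsup_{P\to\infty}\frac{C_\Sigma(\sqrt P\,\mathbf H)}{\log P}.$$
Logarithms are natural unless a base is shown. Throughout,
$$M\triangleq1+\lceil\log_2K\rceil .$$

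*Our aim is to bound the effect of the signs of the gains on $\mathcal C(\mathbf H)$, and thereby to measure how far the outer bound and the sum-capacity results of Tuninetti [1] can be improved.*

### A. Past Work

The outer bound of [1] extends to $K$ users the two-user bounds of Kramer [2] and of Etkin, Tse and Wang [3]. It gives the sum-capacity of a class of upper triangular (Z-like) channels. It also gives that of rank-one (degraded) channels, first found by Jose and Vishwanath [4]. Both results rest on an exact degradedness relation, which a change of sign generally destroys. Nam [5] obtained further genie-aided bounds and examined the role of the phase between direct and cross gains.

At high SNR, interference alignment gives $K/2$ DoF for almost all gains [6], [7]. Etkin and Ordentlich [8] proved that nonzero rational gains give strictly fewer when $K\ge3$. Wu, Shamai and Verdú [9] and Stotz and Bölcskei [10] refined this through information dimension and entropy formulas. They also studied a three-user triangular channel in which one negative gain raises the DoF above one.

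These converses for rational gains come from three-user subchannels, so they grow linearly in $K$. We know of no published sublinear bound for the symmetric channel with cross gain $-1$, or for general $\pm1$ matrices.

*In this work we compare two capacity regions directly, without single-letterizing either one.* The basic entropy inequalities for sums that we use are due to Kaimanovich and Vershik [11] and Ruzsa [12]; see [13] for differential entropy. Independent replicas of the inputs are a standard device in that literature, and appear for interference channels in [14]. *The new ingredient is a doubling inequality that trades one observation with the wrong sign for logarithmically many observations with the right sign.*

Our achievable scheme uses the asymmetry between sums and differences of sparse nonnegative vectors, which is familiar from the simplex examples of Hennecart, Robert and Yudin [15]. It combines this with Körner–Marton linear compression [16]. The resulting ratio of entropies has the form found in [10].

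### B. Contributions and Paper Organization

1. In Section II we prove, for every $\mathbf H$, that reversing all cross gains enlarges the capacity region by at most a factor $M^2$. We also bound the effect of arbitrary sign changes, of multiplying direct gains by integers, and of dividing cross gains by integers.
2. In Section III we show that reversal raises the DoF of the degraded channels of [1] from one to at least $(\log_2K)/9$. We then give Z-like and fully connected examples on which the bound of [1] is loose by a factor $\Omega(K/\log^2K)$ after sign reversal, and by a factor $\Omega(K)$ after the direct gains are doubled.

Section IV lists what remains open. The converse proofs are in the Appendix.

## II. Main Result

For $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_K)$, let $\mathbf H^{(\boldsymbol\lambda)}$ be the matrix obtained from $\mathbf H$ by replacing each $h_{k,k}$ with $\lambda_kh_{k,k}$. A scalar superscript means that all $\lambda_k$ are equal. A receiver may negate its output, so reversing all cross gains gives the same capacity region as $\mathbf H^{(-1)}$.

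**Theorem 1.** *Let $\mathbf H\in\mathbb C^{K\times K}$ be arbitrary and let $q$ be a positive integer. Then*
$$\mathcal C(\mathbf H^{(\boldsymbol\lambda)})\subseteq M^2\,\mathcal C(\mathbf H)\qquad\text{if }\boldsymbol\lambda\in\{-1,1\}^K,\tag{1a}$$
$$\mathcal C(\mathbf H^{(\boldsymbol\lambda)})\subseteq q^2\,\mathcal C(\mathbf H)\qquad\text{if }\boldsymbol\lambda\in[1:q]^K.\tag{1b}$$
*Consequently the factor $q^2M^2$ suffices whenever the $\lambda_k$ are nonzero integers with $|\lambda_k|\le q$.*

**Theorem 2.** *Let $\mathbf H$ be arbitrary. Let $\mathbf H'$ have the same direct gains, and cross gains $h'_{k,j}=h_{k,j}/c_{k,j}$, where the $c_{k,j}$ are nonzero integers with $|c_{k,j}|\le q$. Put*
$$\Lambda_k=\log\Big(1+\sum_{j\ne k}|h'_{k,j}|^2\Big).$$
*For every real $N\ge1$ and every $\mathbf R\in\mathcal C(\mathbf H')$ there is $\mathbf r\in\mathcal C(\mathbf H)$ such that*
$$R_k\le Nr_k+\frac{q^2M^2}{N}\Lambda_k,\qquad k\in[1:K].\tag{2}$$
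*In particular,*
$$d(\mathbf H')\le d(\mathbf H)+2qM\sqrt{K\,d(\mathbf H)}.\tag{3}$$

*Proof.* Both theorems are proved in the Appendix. The interferers are split at random into groups. The rate of each user is then bounded by rates it can reach on $\mathbf H$ when only one group is active. ∎

Some comments follow.

1. The theorems hold at every SNR and for all codes. The case $q=1$ of Theorem 2 allows an arbitrary sign on every link.

2. Reversal is its own inverse, so (1a) is two-sided:
$$M^{-2}\mathcal C(\mathbf H)\subseteq\mathcal C(\mathbf H^{(-1)})\subseteq M^2\mathcal C(\mathbf H).$$

3. The rates obtained by treating interference as noise with Gaussian codebooks do not depend on signs. This scheme achieves the sum-capacity of the Z-like channels of [1, Th. 2]. By (1a), it remains within a factor $M^2$ of the sum-capacity after their cross gains are reversed.

4. The factor $q^2$ in (1b) is optimal, as diagonal channels with vanishing gains show. By Theorem 3 below, the factor in (1a) cannot be smaller than $(\log_2K)/9$.

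5. No other nontrivial common rotation of the cross gains admits a sublinear factor. Start from the all-ones matrix, which has one DoF, and multiply its cross gains by $e^{\mathrm i\theta}\notin\mathbb R$. With real inputs each receiver can project out all interference, which gives $K/2$ DoF, as in the example of [6].

6. The doubling inequality also gives an entropy bound for sums and differences. Let $X_0,X_1,\dots$ be iid and finitely supported in an abelian group, and let $S_j=X_1+\dots+X_j$. The sequence $H(S_j)$ is nondecreasing and concave [11], so adding $X_0$ to $S_K$ raises its entropy by at most $H(S_K)/K$. For subtraction we obtain
$$H(S_K-X_0)-H(S_K)\le\frac{1+2\lceil\log_2K\rceil^2}{K}\,H(S_K).\tag{4}$$
Ruzsa's triangle inequality, with a sum of about $\sqrt K$ copies as intermediate point, gives only $O(K^{-1/2})H(S_K)$. The coefficient in (4) cannot be smaller than $(\log_2K)/(8K)$. The Appendix proves (4) and this lower bound.

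## III. Z-like and Degraded Channels

We first describe the channels (Subsection III-A). We then bound their DoF after sign changes (Subsection III-B) and compare with the outer bound of [1] (Subsection III-C).

### A. The Channel Class

Let $\mathcal D$ be the set of matrices for which there are vectors $\mathbf a,\mathbf b$ with nonzero entries such that
$$h_{k,j}=a_kb_j^*\quad(j\ge k),\qquad h_{k,j}\in\{0,a_kb_j^*\}\quad(j<k).$$
This class contains the degraded channels of [1, Cor. 4] and the Z-like channels of [1, Example 2].

Multiplying rows and columns by nonzero constants only changes phases, and scales powers and noise levels by constants. It therefore preserves the DoF [8], and it commutes with the operations of Section II. For DoF purposes we may thus replace $\mathbf H\in\mathcal D$ by a $0/1$ matrix $\mathbf G$ with ones on and above the diagonal. For such a matrix
$$C_\Sigma(\sqrt P\,\mathbf G)=\log(1+KP).\tag{5}$$
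The converse is in [1, Example 2 and Sec. III-C], and time division achieves it. Hence every channel in $\mathcal D$ has one DoF.

### B. Degrees of Freedom after Sign Changes

**Theorem 3.** *For every $\mathbf H\in\mathcal D$,*
$$\frac{\log_2K}{9}\le d(\mathbf H^{(-1)})\le M^2.\tag{6}$$
*Every matrix $\mathbf H'$ obtained from $\mathbf H\in\mathcal D$ by arbitrary sign changes satisfies*
$$d(\mathbf H')\le1+2M\sqrt K.\tag{7}$$

*Proof.* The upper bounds follow from (5), (1a) and (3). For the lower bound it suffices to consider
$$Y_k=\sqrt P\Big(-X_k+\sum_{j\in\mathcal N_k}X_j\Big)+Z_k,\qquad\mathcal N_k\subseteq[1:K]\setminus\{k\}.$$

*Step 1: a noiseless integer channel.* Let $U_1,\dots,U_K$ be iid Bernoulli$(1/K)$ and put
$$V_k=-U_k+\sum_{j\in\mathcal N_k}U_j .$$
The event $V_k=-1$ has probability at least $\frac1K(1-\frac1K)^{K-1}\ge\frac1{eK}$, and it forces $U_k=1$. Hence
$$I(U_k;V_k)=\mathbb E\,D\big(P_{U_k|V_k}\,\|\,P_{U_k}\big)\ge\frac{\log K}{eK}.\tag{8}$$
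A nonnegative integer variable with mean at most one has entropy at most $2\log2$, the entropy of the geometric law with mean one. Therefore
$$H(V_k)\le3\log2.\tag{9}$$

*Step 2: packing many uses into one Gaussian symbol.* Fix $K$ and $\epsilon>0$, and let $P\to\infty$. By Bertrand's postulate there is a prime $p$ between $\sqrt P/(2\log P)$ and $\sqrt P/\log P$. Set
$$t=\Big\lfloor\frac{\log p}{3\log2+\epsilon}\Big\rfloor .$$
For $w\in\mathbb F_p^t$ define $\phi:\mathbb Z^t\to[0:p-1]$ by $\phi(u)=\langle w,u\rangle\bmod p$. User $j$ draws two independent iid Bernoulli$(1/K)$ strings $U_j^t$ and $\tilde U_j^t$, and sends
$$X_j=\frac{\phi(U_j^t)+\mathrm i\,\phi(\tilde U_j^t)}{\sqrt2\,p}.$$
This input meets the power constraint.

Receiver $k$ multiplies its output by $p\sqrt{2/P}$. The noise in each real dimension then has standard deviation at most $1/\log P$. Rounding and reducing modulo $p$ gives $\phi(V_k^t)$ and $\phi(\tilde V_k^t)$ with probability tending to one.

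By (9), $V_k^t$ lies with probability tending to one in a set of size at most $e^{t(3\log2+\epsilon/2)}=o(p)$. Its entries lie in $[-1:K-1]$, so distinct strings remain distinct modulo $p$ once $p>K$. For uniform $w$, two distinct strings have the same image with probability $1/p$. Thus there is a choice of $w$ for which every receiver $k$ recovers $(V_k^t,\tilde V_k^t)$ with vanishing error probability.

*Step 3: the rates.* With this $w$, data processing and Fano's inequality give
$$I(X_k;Y_k)\ge I(U_k^t,\tilde U_k^t;Y_k)\ge2t\,I(U_k;V_k)-H(V_k^t,\tilde V_k^t|Y_k)=2t\,I(U_k;V_k)-o(t).$$
The rates $I(X_k;Y_k)$ are simultaneously achievable by random coding. Since $2t/\log P\to1/(3\log2+\epsilon)$, summing (8) and letting $\epsilon\to0$ gives at least $(\log_2K)/(3e)$ DoF. Finally, $3e<9$. ∎

**Example 1.** Consider the fully connected symmetric channel with direct gains $1$ and cross gains $e^{\mathrm i\theta}$. It has one DoF for $\theta=0$, and it achieves $K/2$ for $0<|\theta|<\pi$. Theorem 3 shows that the remaining phase $\theta=\pi$ behaves differently from both: the DoF are unbounded in $K$, but only polylogarithmic.

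**Example 2.** Every matrix with entries $\pm1$ is a sign change of the all-ones matrix. By (7) it has $O(\sqrt K\log K)$ DoF. This includes Hadamard matrices, although they are perfectly conditioned.

### C. Comparison with the Bound of [1]

With independent $\mathcal{CN}(0,1)$ inputs, the two families of constraints in [1, Th. 1] are
$$\sum_{k\in\mathcal S}R_k\le\sum_{i=1}^{|\mathcal S|}I\big(X_{\pi_i};Y_{\pi_1},\dots,Y_{\pi_i}\,\big|\,X_{\pi_1},\dots,X_{\pi_{i-1}},X(\mathcal S^c)\big),\tag{10a}$$
$$\sum_{k\in\mathcal S}R_k\le\sum_{k\in\mathcal S}\big[h(Y_k|S_k)-h(S_k|Y_k,X_1,\dots,X_K)\big].\tag{10b}$$
Here $\mathcal S\subseteq[1:K]$, and $X(\mathcal S^c)$ collects the inputs outside $\mathcal S$.

In (10a), $\pi$ is any ordering of $\mathcal S$; we use the equivalent chain-rule form from the appendix of [1]. In (10b), $S_k$ is the interference at receiver $\sigma(k)$ plus a $\mathcal{CN}(0,1)$ noise $Z_k'$, where $\sigma$ is any permutation of $\mathcal S$. The noise correlations may be optimized separately in each constraint.

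**Theorem 4.** *Let $\mathbf G$ be the all-ones matrix or its upper triangular part, and let $\lambda\in\{-1,2\}$. On the channel $\sqrt P\,\mathbf G^{(\lambda)}$, the point*
$$R_1=\dots=R_K=\tfrac12\log(1+P/4)$$
*satisfies all the constraints (10), whatever the noise correlations. However,*
$$C_\Sigma(\sqrt P\,\mathbf G^{(-1)})\le M^2\log(1+KP),\qquad C_\Sigma(\sqrt P\,\mathbf G^{(2)})\le4\log(1+KP).$$

*Proof.* The last two bounds follow from Theorem 1 and (5). Put $c=\log(1+P/4)$, and note that $|\lambda|\ge1$ and $|\lambda-1|\ge1$. We show that in each constraint all terms are nonnegative and at least half of them are at least $c$.

*Constraint (10a).* Each term is a mutual information. A term is at least $c$ whenever the available signals yield the corresponding input with gain at least $\sqrt P$, in independent noise of variance at most $4$.

In the fully connected case,
$$Y_u-Y_v=\sqrt P(\lambda-1)(X_u-X_v)+Z_u-Z_v .$$
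Hence every term except possibly the first is at least $c$. If $|\mathcal S|=1$, the only term is free of interference and is also at least $c$.

In the triangular case, let $u<v$ be consecutive elements of $\mathcal S$. After the known inputs $X(\mathcal S^c)$ are removed,
$$Y_u-Y_v=\sqrt P\big(\lambda X_u+(1-\lambda)X_v\big)+Z_u-Z_v .$$
Whichever of $u,v$ comes later in $\pi$ therefore contributes at least $c$. Group $\mathcal S$ into consecutive pairs, starting from its smallest element. If the largest element is left over, it sees no interference from $\mathcal S$ and also contributes at least $c$.

*Constraint (10b).* Since $h(Z_k)=h(Z_k')$, the $k$-th term equals $h(Y_k|S_k)-h(Z_k|Z_k')$. Conditioning the first entropy also on $Z_k'$ shows that the term is at least $\log(1+v_k)$. Here $v_k$ is the conditional variance of the noiseless signal at receiver $k$, given the noiseless interference at receiver $j=\sigma(k)$.

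In the fully connected case, $X_j$ appears in that signal but not in that interference, so $v_k\ge P$. In the triangular case the same is true of $X_k$ when $j\ge k$. When $j<k<K$,
$$v_k\ge P\operatorname{Var}\big(\lambda X_k+X_{k+1}\mid X_k+X_{k+1}\big)=P|\lambda-1|^2/2\ge P/2 .$$
Thus at most one term is smaller than $c$, and none is when $|\mathcal S|=1$. ∎

As $P\to\infty$, Theorem 1 therefore improves the sum-rate bound of [1] by a factor of at least $K/(2M^2)$ for $\lambda=-1$, and at least $K/8$ for $\lambda=2$. No channel allows a factor above $K$, because (10a) contains the single-user bounds and each of them is achievable alone. The worst-case ratio between the bound of [1] and the Gaussian sum-capacity is thus $\Theta(K)$, already among Z-like channels.

## IV. Conclusions

We showed that reversing all cross gains of any single-antenna Gaussian $K$-IFC changes its capacity region by a factor $O(\log^2K)$. On the degraded channels and the related Z-like channels of [1], reversal gains a factor $\Omega(\log K)$ at high SNR. We have not closed the gap between these two orders. For arbitrary sign patterns on the same channels, the largest DoF lie between $\Omega(\log K)$ and $O(\sqrt K\log K)$, and that gap also remains open.

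## Appendix

**Preliminaries.** We use the multi-letter description of the capacity region [17], in the following two forms.

- **(F1)** Let $Q$ take finitely many values. Let the input blocks $X_1,\dots,X_K\in\mathbb C^n$ be independent given $Q$, with $\mathbb E\|X_k\|^2\le n$. Then $\big(I(X_k;Y_k|Q)/n\big)_k\in\mathcal C(\mathbf H)$.
- **(F2)** Every point of $\mathcal C(\mathbf H)$ is a limit of points dominated by such vectors with $Q$ constant.

The first is random coding with time sharing, and the second is Fano's inequality. The region is compact, convex and closed under decreasing coordinates. By (F2), it suffices to bound the mutual informations for fixed independent blocks $X_1,\dots,X_K$ that meet the power constraint.

All random vectors below have finite second moments. A *noise* is a vector that contains an independent nondegenerate Gaussian summand. For a noise $T$ independent of $X$, define
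$$J(X;T)\triangleq I(X;X+T)=h(X+T)-h(T).$$
This is finite and depends only on the laws of $X$ and $T$. For independent arguments, data processing and telescoping give
$$J(X;T+W)\le J(X;T),\tag{11}$$
$$J(X;T)\le J(X+W;T)=J(W;T)+J(X;T+W)\le J(W;T)+J(X;T).\tag{12}$$
Let $U_1,\dots,U_s$ be functions of $\xi$, and let the noises $T_1,\dots,T_s$ be independent of each other and of $\xi$. Subadditivity of entropy gives
$$I(\xi;U_1+T_1,\dots,U_s+T_s)\le\sum_{i=1}^sJ(U_i;T_i).\tag{13}$$

**Lemma 5 (doubling).** *Let $B_b$ be a sum of $b$ independent copies of $X$, and let $T_0,\dots,T_L$ be independent noises. Then*
$$J(-X;T_0+\dots+T_L)\le2^{-L}J(-B_{2^L};T_0)+\sum_{i=1}^LJ(X;T_i).\tag{14}$$

*Proof.* We use induction on $L$. The case $L=0$ is an identity.

For $L\ge1$, put $U=T_0+\dots+T_{L-1}$. Take copies $X',X''$ of $X$ and copies $T',T''$ of $T_L$, independent of each other and of $U$. Consider the observation
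$$O=\big(U-X'-X'',\ \ X'+T',\ \ X''+T''\big).$$
Its first and third components add up to $U+T''-X'$. Its first and second components add up to $U+T'-X''$. Hence
$$\begin{aligned}
2J(-X;U+T_L)&\overset{(a)}\le I(X';O)+I(X'';O)\\
&\overset{(b)}\le I(X',X'';O)\\
&\overset{(c)}\le J(-B_2;U)+2J(X;T_L)\\
&\overset{(d)}\le2^{-(L-1)}J(-B_{2^L};T_0)+\sum_{i=1}^{L-1}J(B_2;T_i)+2J(X;T_L)\\
&\overset{(e)}\le2^{-(L-1)}J(-B_{2^L};T_0)+2\sum_{i=1}^{L}J(X;T_i).
\end{aligned}$$
The steps use (a) data processing, (b) independence of $X'$ and $X''$, (c) inequality (13), (d) the induction hypothesis for $B_2$, and (e) inequality (12). ∎

**Lemma 6 (thinning).** *Let $N\ge1$, and let the random set $\mathcal A$ contain each user independently with probability $1/N$. With $Z\sim\mathcal{CN}(0,\mathbf I_n)$, define*
$$r_k(N)=\frac1{nN}\,\mathbb E_{\mathcal A}\,J\Big(h_{k,k}X_k;\ \sum_{j\in\mathcal A\setminus\{k\}}h_{k,j}X_j+\frac Z{\sqrt N}\Big).$$
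*Then $\mathbf r(N)\in\mathcal C(\mathbf H)$.*

*Proof.* Apply (F1) with $Q=\mathcal A$. User $j$ sends $\sqrt NX_j$ if $j\in\mathcal A$ and is silent otherwise, so its average power is unchanged. The event $k\in\mathcal A$ has probability $1/N$ and is independent of $\mathcal A\setminus\{k\}$. Dividing the output by $\sqrt N$ shows that user $k$ gets the rate $r_k(N)$. ∎

For an integer $N$, assign each user independently and uniformly to one of the groups $\mathcal A_1,\dots,\mathcal A_N$. Write $Z_k$ as a sum of independent $\mathcal{CN}(0,\mathbf I_n/N)$ vectors $Z_{k,1},\dots,Z_{k,N}$, and put
$$T_{k,i}=\sum_{j\in\mathcal A_i\setminus\{k\}}h_{k,j}X_j+Z_{k,i}.$$
For each fixed assignment, $T_{k,1},\dots,T_{k,N}$ are independent noises whose sum is the interference plus noise at receiver $k$. Averaging over the assignment gives
$$\mathbb E\,J(h_{k,k}X_k;T_{k,i})=nN\,r_k(N).\tag{15}$$

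**Proof of (1a).** Take $N=M$ and $L=M-1\ge1$, so that $2^L\ge K$. The time-division rates
$$\tau_k=\tfrac1K\log(1+K|h_{k,k}|^2)$$
form a point of $\mathcal C(\mathbf H)$.

Suppose $\lambda_k=-1$. Apply Lemma 5 with $X=h_{k,k}X_k$, $T_0=T_{k,M}$, and $T_i=T_{k,i}$ for $i\in[1:L]$. On the channel $\mathbf H^{(\boldsymbol\lambda)}$ this gives
$$\begin{aligned}
\tfrac1nI(X_k;Y_k)&\overset{(a)}\le\tfrac1n2^{-L}J(-B_{2^L};Z_{k,M})+LM\,r_k(M)\\
&\overset{(b)}\le2^{-L}\log\big(1+M2^L|h_{k,k}|^2\big)+LM\,r_k(M)\\
&\overset{(c)}\le M\tau_k+LM\,r_k(M)\\
&=M^2\Big(\tfrac1M\tau_k+\tfrac LMr_k(M)\Big).
\end{aligned}$$
Step (a) uses (14), (11) and (15). Step (b) is the Gaussian maximum-entropy bound, since the covariance of $B_{2^L}$ has trace at most $n2^L|h_{k,k}|^2$. Step (c) uses $\log(1+Mx)\le M\log(1+x)$ and the fact that $b^{-1}\log(1+bx)$ is nonincreasing in $b$.

If $\lambda_k=1$, then (11) and (15) give the smaller bound $Mr_k(M)$. The vector in parentheses is a convex combination of two points of $\mathcal C(\mathbf H)$, which proves (1a). ∎

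**Proof of (1b).** Take $N=q$. The output of receiver $k$ is
$$\sum_{i\le\lambda_k}(h_{k,k}X_k+T_{k,i})+\sum_{i>\lambda_k}T_{k,i}.$$
By data processing, (13) and (15),
$$\tfrac1nI(X_k;Y_k)\le\lambda_kq\,r_k(q)\le q^2r_k(q).$$
Lemma 6 gives (1b). The last claim of Theorem 1 follows by applying (1a) to the signs of the $\lambda_k$ and (1b) to their absolute values. ∎

**Proof of (2) and (3).** Fix a receiver $k$ of $\mathbf H'$, and put
$$X=h_{k,k}X_k,\qquad\eta_j=h'_{k,j}X_j,\qquad T=\sum_{j\ne k}\eta_j+Z .$$
Let $\mathcal A$ be as in Lemma 6. Let the $\tilde\eta_j$ be fresh independent copies of the $\eta_j$, and set
$$W=\sum_{j\in\mathcal A\setminus\{k\}}c_{k,j}\tilde\eta_j .$$
For each fixed $\mathcal A$, inequalities (12) and (11) give
$$\begin{aligned}
J(X;T)&\le J(X;T+W)+J(W;T)\\
&\le J\big(X;W+Z/\sqrt N\big)+\sum_{j\in\mathcal A\setminus\{k\}}J(c_{k,j}\eta_j;T-\eta_j).
\end{aligned}$$
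Since $c_{k,j}\eta_j=h_{k,j}X_j$, averaging over $\mathcal A$ yields
$$J(X;T)\le nN\,r_k(N)+\frac1N\sum_{j\ne k}J(c_{k,j}\eta_j;T-\eta_j).\tag{16}$$

To bound the last sum we apply Theorem 1 to an auxiliary channel. Let every row of the $K\times K$ matrix $\mathbf F$ equal the $k$-th row of $\mathbf H'$ with its $k$-th entry set to zero. All receivers of $\mathbf F$ see the same multiple access channel, so $C_\Sigma(\mathbf F)\le\Lambda_k$.

Put $\lambda_j=c_{k,j}$ for $j\ne k$, and $\lambda_k=1$. Receiver $j\ne k$ of $\mathbf F^{(\boldsymbol\lambda)}$ observes $c_{k,j}\eta_j+(T-\eta_j)$. By (F1) and Theorem 1,
$$\frac1n\sum_{j\ne k}J(c_{k,j}\eta_j;T-\eta_j)\le C_\Sigma(\mathbf F^{(\boldsymbol\lambda)})\le q^2M^2\Lambda_k .$$
Together with (16), Lemma 6 and the compactness of $\mathcal C(\mathbf H)$, this proves (2).

Now write $C=C_\Sigma(\mathbf H)$ and $\Lambda=\sum_k\Lambda_k$. If $C=0$, all direct gains vanish and (3) is trivial. Otherwise, sum (2) over $k$ with $N=1+qM\sqrt{\Lambda/C}$ to obtain
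$$C_\Sigma(\mathbf H')\le C+2qM\sqrt{C\Lambda}.$$
When both matrices are multiplied by $\sqrt P$, we have $\Lambda\le K\log P+O(1)$. This gives (3). ∎

**Proof of (4).** Inequalities (11)–(13), and hence Lemma 5, hold with the same proofs for finitely supported variables in an abelian group. No Gaussian summand is needed there.

Let $L=\lceil\log_2K\rceil$ and $s=\lfloor K/L\rfloor\ge K/(2L)$. Split $S_K$ into $L$ sums of at least $s$ terms each, and take $T_0=0$. By (14) and (11),
$$H(S_K-X_0)-H(S_K)\le2^{-L}H(S_{2^L})+L\big(H(S_{s+1})-H(S_s)\big).$$
The sequence $H(S_j)$ is nondecreasing and concave, with $H(S_0)=0$. The right side is therefore at most $H(S_K)/K+LH(S_K)/s$, which proves (4).

For Bernoulli$(1/K)$ integers, the argument for (8) shows that the left side of (4) is at least
$$\tfrac1K\big(1-\tfrac1K\big)^K\log K\ge\frac{\log K}{4K},$$
while $H(S_K)\le2\log2$. The coefficient in (4) must therefore be at least $(\log_2K)/(8K)$. ∎
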